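# When a CLIP Teacher Reveals Its Training Distribution: Flat Normalizers and Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The CLIP models that filter web data are often trained on private datasets. We give conditions under which the scores of such a teacher determine the image and caption distributions of its training data, and under which selection from a public pool reproduces them.

Our starting point is the normalization term of s-CLIPLoss (Wang et al., 2024). Suppose that adding image and caption offsets to the teacher's scores cannot lower its loss by more than $\varepsilon$, and that its training batches were large relative to the sharpness of its scores. We prove that its image and caption normalizers then nearly agree on its own training distribution, however inaccurate the teacher is. For bounded inner-product teachers with offsets, one full-dimensional patch of training data in each modality therefore determines both embedding distributions. In fixed dimension and for large batches, the sharp Wasserstein rate is $\log\log(1/\varepsilon)/\log(1/\varepsilon)$.

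We also give two selection methods with dimension-free guarantees. **FlatNorm** is a convex program. For large batches and pools, and under bounded density ratios and normalizers, it recovers the frequencies of concepts that the teacher separates to within $O(\sqrt{\varepsilon/\lambda})$, where $\lambda$ is a computable spectral gap. **SwapChain** works at every batch size. It requires an $\varepsilon$-optimal teacher whose data were chosen by their captions from a pool with mismatch rate $\delta$, and a known set of captions that those data cover. It samples the hidden image distribution to within $\widetilde O(\sqrt{\varepsilon/\delta})$ in total variation. For fixed coverage constants this is optimal up to a logarithm.

## 1 Introduction

The performance of a CLIP model depends heavily on its training data, and some of the most successful datasets are private. OpenAI released CLIP without its training set [1], and the best data filtering network was trained on an unreleased corpus [2]. LAION [3] and DataComp [4] build substitutes by filtering web data with a released model. MetaCLIP [5] follows the published description of OpenAI's curation. These efforts raise a basic question: how much of a private data distribution can be recovered from the model trained on it?

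Wang et al. [6] meet this question in a specific form. Their s-CLIPLoss improves on CLIPScore by including the normalization term of the teacher's loss. That term depends on the teacher's unavailable training batches, so they compute it on the public pool. Their analysis justifies the substitution by assuming that the two distributions coincide. We reverse the problem and use the normalization term to solve for the unavailable distribution.

Earlier theory identifies a ratio. The optimal CLIP score is the logarithm of the joint density divided by the product of its marginals [7, 8, 9], and Uchiyama et al. [10] use this ratio for importance weighting and curation. Uniformity results [11] describe the embedding distribution for idealized aligned encoders. Closest to our goal, Zhu et al. [12] estimate a pretraining label prior over finitely many classes, using labeled downstream data. Membership attacks [13] concern individual examples, and analyses of filtering such as [14] concern the student's estimation error. To our knowledge, no previous result recovers nonparametric training marginals from a general CLIP score or determines the limits of doing so.

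**Our Contributions.** Two observations lead to our results.

- First, training flattens the normalizer. If the image and caption normalizers disagree, an explicit pair of offsets lowers the symmetric loss. At large batch size this argument needs no assumption on how images and captions are related. Since normalizers are linear in the marginals, a converged teacher supplies linear equations for its own training marginals. **FlatNorm** solves them on the pool.
- Second, the mistakes of an optimal teacher satisfy detailed balance with respect to its training images. **SwapChain** turns this into a sampler. Mismatched pairs make the sampler mix quickly, regardless of dimension and temperature.

We also prove lower bounds. They show that the dependence on $\varepsilon$ and on the mismatch rate is sharp, up to one logarithm for SwapChain. They also show that the first observation needs large batches.

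## 2 Problem Setup

**Hidden data and pool.** Images $x$ and captions $y$ lie in standard Borel spaces. The teacher was trained on a hidden distribution $\pi$ with marginals $\mu,\nu$. The public pool consists of independent pairs from a distribution $\Pi$ with marginals $P,Q$, drawn independently of the teacher.

**CLIP score and loss.** The teacher is a bounded measurable score $s(x,y)$, such as cosine similarity divided by a temperature $\tau$. Put $K=e^s$. For a batch of $B\ge2$ independent pairs from $\pi$, its loss is

$$
\mathcal L_\pi(s)=-\frac12\,\mathbb E\left[\log\frac{K(x_1,y_1)}{\sum_jK(x_1,y_j)}+\log\frac{K(x_1,y_1)}{\sum_iK(x_i,y_1)}\right].
$$

**Two notions of convergence.** The *excess loss* $\mathrm{Exc}_\pi(s)$ is $\mathcal L_\pi(s)$ minus the infimum over all measurable scores. The *offset regret* is

$$
\mathrm{Reg}_\pi(s)=\mathcal L_\pi(s)-\inf_{a,b\ \text{bounded}}\mathcal L_\pi\big(s(x,y)+a(x)+b(y)\big)\ \le\ \mathrm{Exc}_\pi(s).
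$$

It is an analogue of the post-processing gap in calibration [15]. A poor model can have zero offset regret.

Offsets fit within the CLIP architecture. The vectors $(u,a,1,p,0)$ and $(v,1,b,0,q)$ have inner product $\langle u,v\rangle+a+b$, and the padding $p,q$ can keep their norms constant. If the padding is bounded away from zero, all small offsets are available. The loss is convex in the offsets, so a local minimizer over unrestricted encoders then has zero offset regret.

**Normalizers.** Define

$$
Z_\nu(x)=\int K(x,y)\,d\nu(y),\qquad Z_\mu(y)=\int K(x,y)\,d\mu(x).
$$

For large batches, the normalization term of s-CLIPLoss is $\frac\tau2(\log Z_Q(x)+\log Z_P(y))$ plus a constant. We call $(\mu,\nu)$ *flat* if both normalizers equal one constant. We measure their disagreement by

$$
D(\mu,\nu)^2=\iint K(x,y)\left(Z_\nu(x)^{-1/2}-Z_\mu(y)^{-1/2}\right)^2d\mu\,d\nu .
$$

## 3 Data Filtering Strategy

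### 3.1 FlatNorm: Reweighting Until the Normalizers Agree

Given $n$ pool pairs, put $K_{ij}=K(x_i,y_j)$. Inner products and norms on $\mathbb R^n$ are normalized by $1/n$, and

$$
(\mathbf Kg)_i=\tfrac1n\sum_jK_{ij}g_j,\qquad(\mathbf K^\top f)_j=\tfrac1n\sum_iK_{ij}f_i .
$$

For a parameter $C\ge1$, FlatNorm returns image and caption weights $\hat f,\hat g\in[0,C^2]^n$, each of mean one, that minimize

$$
J_n(f,g)=\frac1{n^2}\sum_{i,j}K_{ij}\big((\mathbf Kg)_i-(\mathbf K^\top f)_j\big)^2 .
$$

This is a convex quadratic program. Keeping pair $j$ with probability $\hat g_j/C^2$ turns the caption weights into a filter. The image weights can be used in the same way.

**Motivation behind FlatNorm.** Suppose that concepts have hidden frequencies $q_c$, and that a fraction $\delta$ of the hidden pairs are matched at random. The optimal teacher has $K=\delta+(1-\delta)/q_c$ within concept $c$ and $K=\delta$ across concepts. If the pool frequencies are $p_c$, an image of concept $c$ has

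$$
Z_Q(x)=\delta+(1-\delta)\,p_c/q_c .
$$

CLIPScore therefore favors concepts that were *rare* in the teacher's data. The normalizer measures the shift between the two datasets, and it is constant exactly when $p=q$.

Sinkhorn scaling, whose connection to contrastive learning is developed in [16], fixes the marginals and solves for offsets. FlatNorm fixes the score and solves for the marginals. Weights that equalize average similarity also occur in diversity maximization [17].

### 3.2 SwapChain: Following the Teacher's Mistakes

Let $\mathcal A$ be a set of captions that the hidden data are known to cover. Call a pool pair an *anchor* if its caption lies in $\mathcal A$. SwapChain starts from the image $x$ of an anchor and repeats two steps $T$ times:

1. Draw a fresh anchor $(x',y)$.
2. Replace $x$ by $x'$ with probability $K(x,y)/\big(K(x,y)+K(x',y)\big)$.

It then outputs $x$. A swap thus occurs when the teacher assigns the new caption to the old image.

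The acceptance rule has Barker's form [18], and MH-GAN [19] also uses a discriminator inside a Markov chain. Here the target is the distribution that supplied the teacher's negative examples. Independent runs give a target set that can be passed to NormSim [6].

## 4 Theoretical Results

We address three questions. **Q1:** Does a teacher determine its training marginals? **Q2:** Can selection recover them in high dimension? **Q3:** What can no method recover? All proofs are in Appendix A.

### 4.1 Identifiability (Q1)

**Theorem 4.1 (Flat normalizers).** *Let $\pi$ be arbitrary and $\mathrm{Reg}_\pi(s)\le\varepsilon$. Suppose that for all $x,y$,*

$$
K(x,y)\le h\min\{Z_\nu(x),Z_\mu(y)\},\qquad|\log Z_\nu(x)-\log Z_\mu(y)|\le\Theta .
$$

*If $B\ge100h\log(e+\Theta)$, then*

$$
D(\mu,\nu)\le2\sqrt\varepsilon+30h/B .
$$

For a cosine teacher one may take $\Theta=2/\tau$. The sharpness $h$ is at most $e^{2/\tau}$ and can be far smaller.

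At fixed temperature, the theorem makes both normalizers constant in $L^2$ as $\varepsilon\to0$ and $B\to\infty$. If the pool had the teacher's distribution, as assumed in the analysis of [6], s-CLIPLoss would reduce to CLIPScore in this limit. Its observed advantage must come from distribution shift, incomplete convergence in the offsets, or finite batches.

Write $u_\#\mu$ for the law of $u(x)$ when $x\sim\mu$, and $W_1$ for the Wasserstein distance.

**Theorem 4.2 (A patch determines the marginals).** *Fix $d,M,\kappa$. Let*

$$
s(x,y)=\langle u(x),v(y)\rangle+a(x)+b(y),
$$

*where $u,v$ take values in $[-M,M]^d$ and $|a|,|b|\le M$. Suppose that $s$ has offset regret at most $\varepsilon$ under both $\pi$ and $\pi'$, at batch size $B$. Suppose that $\mu$ and $\mu'$ are both at least a common measure whose image under $u$ has density at least $\kappa$ on a cube of side $\kappa$. Assume the same for $\nu,\nu'$ and $v$. Then, as $\eta=\sqrt\varepsilon+1/B$ tends to zero,*

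$$
W_1(u_\#\mu,u_\#\mu')+W_1(v_\#\nu,v_\#\nu')=O\!\left(\frac{\log\log(1/\eta)}{\log(1/\eta)}\right).
$$

*The first and second moments of the embeddings differ by at most $\eta^{1-o(1)}$. Both bounds depend only on $d,M,\kappa$.*

Outside the common patch, the two distributions may have different supports. The second moment of the image embeddings is the matrix that defines $\mathrm{NormSim}_2$ for the embedding $u$. So the teacher determines that metric with its own private data as the target.

### 4.2 Recovery by Data Selection (Q2)

**Assumption 4.1 (Coverage).** The densities $f=d\mu/dP$ and $g=d\nu/dQ$, and the pool normalizers $Z_P,Z_Q$, take values in $[1/C,C]$. Also $K\le H$, where $H\ge1$.

Multiplying $K$ by a constant does not change the loss, so the scale of $K$ may be chosen freely. The assumption places no condition on how the hidden data or the pool pair images with captions.

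Let $f^*,g^*$ be the oracle importance weights $f(x_i),g(y_j)$, each rescaled to mean one. Let $\lambda$ be the largest number such that, for all $\phi,\psi\in\mathbb R^n$,

$$
\frac1{n^2}\sum_{i,j}K_{ij}(\phi_i-\psi_j)^2\ge\lambda\min_{z\in\mathbb R}\left(\|\phi-z\|_2^2+\|\psi-z\|_2^2\right).\tag{1}
$$

This is a Laplacian eigenvalue computable from the pool. If $K\ge\delta$, expanding the square shows that $\lambda\ge\delta$.

**Theorem 4.3 (FlatNorm).** *Let Assumption 4.1 hold and $\mathrm{Reg}_\pi(s)\le\varepsilon$. There is $A\le\mathrm{poly}(C)$ such that, if $B,n\ge AH$, the following hold with probability at least $0.99$. Put*

$$
\xi=\lambda^{-1/2}\left(\sqrt\varepsilon+H/B+\sqrt{H/n}\right).
$$

*(a) For all $F,\phi\in\mathbb R^n$,*

$$
|\langle F,\hat g-g^*\rangle|\le A\left(\xi\|\phi\|_2+\|F-\mathbf K^\top\phi\|_1\right).
$$

*(b) Take any concept labels $c_i$ for the images and $c'_j$ for the captions, and define their leakage as*

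$$
\rho=\min_{0\le\delta\le1/(2C^2)}\ \frac1{n^2}\sum_{c_i\ne c'_j}|K_{ij}-\delta| .
$$

*The caption-label histograms under $\hat g$ and $g^*$ are within $A(\xi+\rho)$ in total variation.*

*The same statements hold with the modalities exchanged.*

One set of weights serves all labelings simultaneously, and FlatNorm is not given any of them. In the example of Section 3.1, $\lambda\ge\delta$, and $\rho=0$ when $\delta\le1/(2C^2)$.

The next result needs neither large batches nor a bound on sharpness. It uses the stronger notion of convergence and a model of the curation.

**Assumption 4.2 (Caption curation).** The pool distribution $\Pi$ has a density, at least $\delta>0$, with respect to $P\otimes Q$. The hidden distribution is $\pi=g(y)\Pi$ for an unknown $0\le g\le C$. The anchor captions satisfy $Q(\cdot\mid\mathcal A)\le C\nu$.

The lower bound $\delta$ holds when a fraction $\delta$ of the pairs are independently mismatched, as in [14]. Selection by caption is the curation described in [1, 5]. The weight $g$ may vanish outside $\mathcal A$. If $g\ge1/C$ everywhere, every pair can be an anchor.

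**Theorem 4.4 (SwapChain).** *Let Assumption 4.2 hold and $\mathrm{Exc}_\pi(s)\le\varepsilon$ at some batch size $B\ge2$. The law $\hat\mu_T$ of the output of SwapChain satisfies*

$$
\mathrm{TV}(\hat\mu_T,\mu)\le e^{-\delta T/(2C)}+C\sqrt{T\varepsilon}.
$$

*For $0<\varepsilon\le1/e$ and $T=\lceil(C/\delta)\log(1/\varepsilon)\rceil$, this is at most*

$$
3C^{3/2}\sqrt{\varepsilon\log(1/\varepsilon)/\delta}.
$$

The conclusion concerns the images themselves, and the method trains no model.

The theorem also covers teachers whose embeddings discard information. If $g$ and $\mathcal A$ depend only on the caption embedding, it can be applied on the embedding spaces. Then $\varepsilon$ compares the teacher only with the best function of its own embeddings, and the conclusion concerns the embedding distribution.

### 4.3 Optimality (Q3)

Suppose that $(\mu_0,\nu_0)$ is flat with normalizer $z_0$. Then $\pi_0=K\,\mu_0\otimes\nu_0/z_0$ has these marginals. Let $\mathcal Tr(x)=\mathbb E_{\pi_0}[r(y)\mid x]$. Write $\sigma_k$ for the singular values of $\mathcal T$, and $r_k$ for the coefficients of $r$ in its right singular functions. Define

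$$
\mathcal E(r)=\mathbb E_{\pi_0}\mathrm{Var}\big(\mathcal Tr(x)\mid y\big)=\sum_k\sigma_k^2(1-\sigma_k^2)\,r_k^2 .
$$

For a bounded caption statistic $F$, put

$$
\omega(F,\varepsilon)=\sup\left\{\int Fr\,d\nu_0:\ |r|\le1,\ \int r\,d\nu_0=0,\ \mathcal E(r)\le\varepsilon\right\}.
$$

This is a modulus of continuity in the sense of Donoho and Liu [20]. *Population FlatNorm* replaces the pool averages in $J_n$ by integrals against $P$ and $Q$.

**Theorem 4.5 (The optimal error for each statistic).** *Let the teacher and pool satisfy their bounds in Assumption 4.1. Suppose there is a flat pair whose densities with respect to $P,Q$ lie in $[2/C,C/2]$. There is $A\le\mathrm{poly}(C)$ such that the following hold for $0<\varepsilon\le1$ and every bounded $F$.*

*(a) If Assumption 4.1 holds, $\mathrm{Reg}_\pi(s)\le\varepsilon$ and $B\ge AH/\sqrt\varepsilon$, then population FlatNorm estimates $\int F\,d\nu$ to within $A\,\omega(F,\varepsilon)$.*

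*(b) At any batch size, no method given the teacher and $\Pi$ has worst-case expected error below $\omega(F,\varepsilon)/2$ over the distributions satisfying Assumption 4.1 and $\mathrm{Exc}_\pi(s)\le\varepsilon$.*

The factor $\sigma^2(1-\sigma^2)$ describes what a teacher reveals. A caption feature that cannot be predicted from the image has $\sigma=0$, and its frequency stays hidden. So does that of a perfectly predictable feature, for which $\sigma=1$. A mismatch rate $\delta$ keeps every nontrivial $\sigma$ at most $1-\delta$, which exposes the frequencies of predictable concepts.

**Theorem 4.6 (Lower bounds).** *Let $B\ge2$ and $0<\delta\le1/8$. Each statement below asserts the existence of one teacher and two hidden distributions, with a common pool in (a) and (b).*

*(a) Assumptions 4.1 and 4.2 hold with $C=H=2$, $K\ge\delta$, and both excess losses are at most $\varepsilon$. In each modality, the frequencies of two concepts with zero leakage differ by at least $\frac14\min\{1,\sqrt{\varepsilon/\delta}\}$ in total variation.*

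*(b) For any even $H\ge4$, Assumption 4.1 holds with $C=2$, $K\ge\delta$, and both offset regrets are zero. The frequencies of concepts with zero leakage differ by at least $\min\{1/4,H/(6B)\}$ in total variation.*

*(c) For any $d$, suitable $M,\kappa$ and all small $\varepsilon$, the hypotheses of Theorem 4.2 hold with both excess losses at most $\varepsilon$. The caption embedding distributions are $\Omega(\log\log(1/\varepsilon)/\log(1/\varepsilon))$ apart in $W_1$.*

## 5 Conclusion and Limitation

The normalization term of the CLIP loss carries information about the teacher's data. Under our convergence and coverage conditions it identifies the training marginals of the embeddings, and it yields a filter that matches hidden concept frequencies. For caption-curated data and a nearly optimal teacher, the teacher's mistakes give a sampler for the hidden image distribution.

We have run no experiments, and the regret of a released model cannot be checked without its data. FlatNorm needs a batch size above the teacher's sharpness, which a very accurate teacher may violate. The constants in Theorem 4.2 deteriorate with the dimension and the score range. Our results recover marginal distributions rather than individual training examples, and they do not establish a gain in downstream accuracy.

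## A Detailed Proofs

### A.1 Flatness of the Normalization Term

*Proof of Theorem 4.1.* Note that $h\ge1$, so $B\ge100$. Put $\alpha(x)=Z_\nu(x)^{-1/2}$ and $\beta(y)=Z_\mu(y)^{-1/2}$. We compare $s$ with $s+\log\alpha+\log\beta$.

Let $p_j\propto K(x_1,y_j)$ and $q_i\propto K(x_i,y_1)$ be the teacher's softmax weights. The two halves of the loss change by $\log\sum_jp_j\beta(y_j)/\beta(y_1)$ and $\log\sum_iq_i\alpha(x_i)/\alpha(x_1)$. Exchanging the denominators preserves their sum, so

$$
-2\varepsilon\le\mathbb E\log\sum_jp_j\frac{\beta(y_j)}{\alpha(x_1)}+\mathbb E\log\sum_iq_i\frac{\alpha(x_i)}{\beta(y_1)}.\tag{2}
$$

Consider the first term. Put

$$
t=\frac1B\sum_j\frac{K(x_1,y_j)}{Z_\nu(x_1)},\qquad\text{so that}\qquad p_j=\frac{K(x_1,y_j)\alpha(x_1)^2}{Bt}.
$$

Given $x_1$, the summands with $j\ge2$ are independent, lie in $[0,h]$ and have mean one. The multiplicative Chernoff bound gives $\Pr(t<1/2)\le e^{-B/(10h)}$. On this event the logarithm in (2) is at most $\Theta/2$. Elsewhere we use $\log w\le w-1$. With $\iota(t)=\mathbf 1\{t\ge1/2\}/t$, the first term of (2) is at most

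$$
\frac1B\sum_j\mathbb E\Big[\iota(t)\,\big(K\alpha(\beta-\alpha)\big)(x_1,y_j)\Big]+\frac\Theta2e^{-B/(10h)}.\tag{3}
$$

Given $(x_1,y_j)$, the variable $Bt$ is a sum of $B$ independent terms in $[0,h]$, at least $B-2$ of which have mean one. Conditionally, therefore,

$$
|\mathbb Et-1|\le\frac{2h}B,\qquad\mathbb E(t-1)^2\le\frac hB+\frac{6h^2}{B^2}\le\frac{2h}B .
$$

For all $t\ge0$ we have $|\iota(t)-(2-t)|\le6(t-1)^2$. Hence

$$
\big|\mathbb E[\iota(t)\mid x_1,y_j]-1\big|\le14h/B .
$$

The average over $j$ of the law of $(x_1,y_j)$ is $m=\frac1B\pi+\frac{B-1}B\mu\otimes\nu$. So the first term of (3) is at most

$$
\int K\alpha(\beta-\alpha)\,dm+\frac{14h}B\int K\alpha|\beta-\alpha|\,dm .
$$

The second term of (2) obeys the same bounds, with the same $m$ and with $\alpha,\beta$ exchanged.

Put $V^2=\int K(\alpha-\beta)^2dm$. Both $\int K\alpha^2dm$ and $\int K\beta^2dm$ are at most $1+h/B\le1.01$. Adding the two bounds and applying Cauchy–Schwarz gives

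$$
V^2\le2\varepsilon+28.2\,(h/B)V+\Theta e^{-B/(10h)} .
$$

Since $B/h\ge100\log(e+\Theta)$, the last term is at most $e^{-0.09B/h}\le1.24(h/B)^2$. Thus $V\le\sqrt{2\varepsilon}+29.4h/B$. Finally $V^2\ge0.99D(\mu,\nu)^2$, which proves the claim. ∎

### A.2 Identifiability from a Patch

*Proof of Theorem 4.2.* Here $A$ denotes constants depending only on $d,M,\kappa$. After a reduction to Laplace transforms, we use the moment-comparison method familiar from Gaussian deconvolution [21].

**Step 1: constant normalizers.** We have $1/A\le K\le A$, so Theorem 4.1 applies for small $\eta$. It gives $\iint(Z_\nu-Z_\mu)^2d\mu\,d\nu\le A\eta^2$. Both normalizers have mean $z=\iint K\,d\mu\,d\nu$, so this integral is the sum of their variances. Hence

$$
\|Z_\nu-z\|_{L^2(\mu)}+\|Z_\mu-z\|_{L^2(\nu)}\le A\eta.\tag{4}
$$

The same holds for $\pi'$, with a constant $z'$.

**Step 2: Laplace transforms.** Put $\tilde\mu=u_\#(e^a\mu)/z$ and $\tilde\nu=v_\#(e^b\nu)/z$, and define $\tilde\mu',\tilde\nu'$ likewise. For a signed measure $\zeta$, let $\Lambda_\zeta(w)=\int e^{\langle w,v\rangle}d\zeta(v)$. Then

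$$
Z_\nu(x)/z=e^{a(x)}\Lambda_{\tilde\nu}(u(x)).
$$

By (4), both $\Lambda_{\tilde\nu}(u(x))$ and $\Lambda_{\tilde\nu'}(u(x))$ are within $A\eta$ of $e^{-a(x)}$ in $L^1$ of the common measure. So for $\zeta=\tilde\nu-\tilde\nu'$, the Lebesgue integral of $|\Lambda_\zeta|$ over the small cube is at most $A\eta$.

**Step 3: moments.** Let $\ell$ be the least integer with $\ell^{-\ell}\le\eta$. Then

$$
\ell\asymp\frac{\log(1/\eta)}{\log\log(1/\eta)},\qquad\eta\le A^\ell\ell^{-\ell},\qquad A^\ell\eta=\eta^{1-o(1)}.
$$

The coefficients of a polynomial of degree below $\ell$ are at most $A^\ell$ times its $L^1$ norm on the small cube. To see this, expand it in products of Legendre polynomials of that cube. These are bounded by one there, have squared norms at least $A^{-\ell}$, and have coefficients at most $A^\ell$.

Let $m_j=\int v^jd\zeta$ for multi-indices $j$. On the complex polydisc of radius $M+1$, the polynomial $\sum_{|j|<\ell}m_jw^j/j!$ differs from $\Lambda_\zeta$ by at most $A^\ell/\ell!\le A^\ell\eta$. The coefficient bound and Step 2 give

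$$
|m_j|\le j!\,A^\ell\eta\quad(|j|<\ell).\tag{5}
$$

Summing the Taylor polynomial shows that $|\Lambda_\zeta|\le A^\ell\eta$ on the polydisc. By Cauchy's estimates, its derivatives of order at most two obey the same bound on $[-M,M]^d$. The same conclusions hold for $\tilde\mu-\tilde\mu'$.

**Step 4: removing the offsets.** Let $F$ be a function on $[-M,M]^d$ with $|F|\le A$. Put $I(F)=\int F\Lambda_{\tilde\mu}\,d\tilde\nu$, and define $I'$ likewise. Inserting the factor $Z_\mu/z$ and using (4) gives

$$
\int F(v(y))\,d\nu=zI(F)+O(\eta),\qquad zI(1)=1.\tag{6}
$$

By Step 3,

$$
I(F)-I'(F)=\int F\Lambda_{\tilde\mu'}\,d\zeta+O(A^\ell\eta).
$$

For $F=v^j$ with $|j|\le2$, the integral equals $\int\partial^j\Lambda_\zeta\,d\tilde\mu'=O(A^\ell\eta)$. The case $j=0$ gives $|z-z'|\le A^\ell\eta$. Then (6) proves the claim about moments.

Now let $F$ be 1-Lipschitz with $F(0)=0$. The function $F\Lambda_{\tilde\mu'}$ is bounded by $A$ and is $A$-Lipschitz. By Jackson's theorem, it is within $A/\ell$ on $[-M,M]^d$ of a polynomial of degree at most $\ell/2$. The coefficients of this polynomial are at most $A^\ell$. By (5),

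$$
\left|\int F\Lambda_{\tilde\mu'}\,d\zeta\right|\le\frac A\ell+A^\ell\ell^{\ell/2}\eta=O(1/\ell).
$$

Equation (6) and Kantorovich duality give the bound for captions. The argument for images is symmetric. ∎

### A.3 Guarantee for FlatNorm

*Proof of Theorem 4.3.* Here $A$ denotes constants polynomial in $C$.

**Step 1: the oracle weights have small objective.** The hidden normalizers lie in $[C^{-2},C^2]$. So Theorem 4.1 applies with $h=C^2H$ and $\Theta=4\log C$. By the mean value theorem,

$$
\iint K(Z_\nu-Z_\mu)^2dP\,dQ\le4C^8D(\mu,\nu)^2\le A(\varepsilon+H^2/B^2).\tag{7}
$$

Let $\bar g\ge1/C$ be the sample mean of $g(y_l)$, and put

$$
e_i=(\mathbf Kg^*)_i-Z_\nu(x_i)=\frac1{n\bar g}\sum_lg(y_l)\big(K_{il}-Z_\nu(x_i)\big).
$$

Condition on pool pairs $i$ and $j$. The summands with $l\notin\{i,j\}$ are independent and centered, with second moments at most $C^3H$. The others are at most $CH$ in absolute value. Since $n\ge H$, the conditional expectation of $e_i^2$ is at most $AH/n$. The same holds for $e'_j=(\mathbf K^\top f^*)_j-Z_\mu(y_j)$.

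For $i\ne j$, the pair $(x_i,y_j)$ has law $P\otimes Q$, and $\mathbb EK_{ij}\le C$. The diagonal terms contribute at most $AH/n$ to $\mathbb EJ_n$. Together with (7), this gives

$$
\mathbb EJ_n(f^*,g^*)\le A(\varepsilon+H^2/B^2+H/n).
$$

By Markov's inequality and $n\ge AH$, with probability at least $0.99$,

$$
\theta:=\sqrt{J_n(f^*,g^*)/\lambda}\le A\xi,\qquad\|e\|_2,\|e'\|_2\le1/(4C^2).
$$

We work on this event.

**Step 2: the normalizers are recovered.** Apply (1) to $(\mathbf Kg^*,\mathbf K^\top f^*)$. The minimizing constant $z^*$ is the average of the means of these two vectors. Therefore

$$
\|\mathbf K^\top f^*-z^*\|_2\le\theta,\qquad z^*\ge3/(4C^2).\tag{8}
$$

Put $\Delta=\hat g-g^*$. It has mean zero and $|\Delta|\le C^2$. Since $\sqrt{J_n}$ is a seminorm and $(f^*,g^*)$ is feasible, $J_n(\hat f-f^*,\Delta)\le4\lambda\theta^2$. By (1), $\|\mathbf K\Delta-z\|_2\le2\theta$ for some constant $z$. Moreover,

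$$
z=\langle\mathbf K^\top f^*-z^*,\Delta\rangle-\langle f^*,\mathbf K\Delta-z\rangle .
$$

Hence $|z|\le3C^2\theta$, and

$$
\|\mathbf K\Delta\|_2\le5C^2\theta.\tag{9}
$$

Part (a) follows from $\langle F,\Delta\rangle=\langle\phi,\mathbf K\Delta\rangle+\langle F-\mathbf K^\top\phi,\Delta\rangle$.

**Step 3: concepts.** Let $\delta$ attain the minimum in $\rho$. Let $\chi(c)$ be the sign of $\sum_{j:c'_j=c}\Delta_j$, and consider

$$
S=\frac1{n^2}\sum_{i,j}\chi(c_i)f_i^*(K_{ij}-\delta)\Delta_j .
$$

Since $\Delta$ has mean zero, (9) gives $|S|\le5C^4\theta$. Replacing $\chi(c_i)$ by $\chi(c'_j)$ changes $S$ by at most $2C^4\rho$. By (8), the resulting sum is within $C^2\theta$ of

$$
(z^*-\delta)\,\frac1n\sum_j\chi(c'_j)\Delta_j .
$$

The last average is twice the total variation distance between the histograms, and $z^*-\delta\ge1/(4C^2)$. This proves (b). The event in Step 1 is symmetric in the two modalities, so the same proof covers the image weights. ∎

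### A.4 Guarantee for SwapChain

Draw $y\sim\nu$. Place its image at a uniformly random position $I\in\{1,\dots,B\}$, and fill the other positions independently from $\mu$. Let $e_B^{\rm col}$ be the expected KL divergence of the true posterior of $I$ relative to the teacher's softmax. Define $e_B^{\rm row}$ with the modalities exchanged. The following facts are standard consequences of the chain rule for KL divergence.

**Lemma A.1.** *We have $\mathrm{Exc}_\pi(s)\le\frac12(e_B^{\rm row}+e_B^{\rm col})$, and*

$$
e_B^{\rm col}\le\mathbb E_{y\sim\nu}\,\mathrm{KL}\big(\pi(\cdot\mid y)\,\big\|\,K(\cdot,y)\mu/Z_\mu(y)\big),
$$

*with the analogous bound for rows. If $\pi$ has a positive density $L$ with respect to $\mu\otimes\nu$, then $e_2^{\rm col}\le e_B^{\rm col}\le2\,\mathrm{Exc}_\pi(s)$.*

*Proof.* Each half of the loss is the conditional entropy of $I$ plus the corresponding $e_B$. This proves the first inequality. When $L$ exists, the score $\log L$ gives both true posteriors, so equality holds.

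The teacher's softmax is the posterior of $I$ in the model where $x_I$ is drawn from $K(\cdot,y)\mu/Z_\mu(y)$. The expected divergence between the posteriors is at most the divergence between the two joint laws. This is the displayed bound.

Finally, choose $I'\ne I$ uniformly and reveal the unordered set $\{I,I'\}$. Appending this variable under both laws of $I$ preserves their divergence. By the chain rule, that divergence is at least the expected divergence conditional on the set. The conditional laws are the two-candidate softmaxes of $\log L$ and $s$, and $(y,x_I,x_{I'})$ has the law of the experiment with $B=2$. ∎

*Proof of Theorem 4.4.* Let $L_\Pi\ge\delta$ be the density of $\Pi$. Then $\mu=fP$, where

$$
f(x)=\int L_\Pi(x,y)g(y)\,dQ(y)\in[\delta,C].
$$

So $\pi$ has density $L=L_\Pi/f\ge\delta/C$ with respect to $\mu\otimes\nu$. An anchor has law $Q(dy\mid\mathcal A)L(x',y)\mu(dx')$, which is at most $C\pi$.

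Consider the ideal chain that uses $L$ in place of $K$. Its accepted moves from $x$ have law

$$
\left[\int\frac{L(x,y)L(x',y)}{L(x,y)+L(x',y)}\,Q(dy\mid\mathcal A)\right]\mu(dx').
$$

The bracket is symmetric in $x,x'$, so $\mu$ is invariant. The bracket is also at least $\delta/(2C)$. By Doeblin's coupling, the ideal output is within $e^{-\delta T/(2C)}$ of $\mu$ in total variation.

The initial image has law at most $C\mu$. Invariance preserves this bound at every step of the ideal chain. The fresh anchor is independent of the current image, so their joint law is at most $C^2\mu\otimes\pi$.

The ideal and actual chains differ only in their acceptance coins. Under $\mu\otimes\pi$, the expected KL divergence between these coins is exactly $e_2^{\rm col}$, which is at most $2\varepsilon$ by Lemma A.1. By the chain rule, the divergence of the ideal history relative to the actual history is at most $2TC^2\varepsilon$. Pinsker's inequality bounds the distance between their outputs by $C\sqrt{T\varepsilon}$.

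The triangle inequality proves the first bound. The second follows because $T\le2(C/\delta)\log(1/\varepsilon)$. ∎

### A.5 Optimality

**Lemma A.2.** *Let $(\mu_0,\nu_0)$ be flat, $|r|\le1$ and $\int r\,d\nu_0=0$. The distributions $\pi_\pm=(1\pm r(y)/2)\pi_0$ have marginals $(1\pm\mathcal Tr/2)\mu_0$ and $(1\pm r/2)\nu_0$. At every batch size, $\mathrm{Exc}_{\pi_\pm}(s)\le\mathcal E(r)$.*

*Proof.* The marginals follow by integration. Since $\pi_\pm(dy\mid x)\propto K(x,y)\nu_\pm(dy)$, the row bound in Lemma A.1 is zero.

For columns, put $\varphi=1\pm\mathcal Tr/2\ge1/2$. The true conditional law is $\pi_0(dx\mid y)$, and the teacher's is proportional to $\varphi(x)\pi_0(dx\mid y)$. Because $|\log''|\le4$ on $[1/2,\infty)$, their divergence is

$$
\log\mathbb E[\varphi\mid y]-\mathbb E[\log\varphi\mid y]\le2\,\mathrm{Var}(\varphi\mid y)=\tfrac12\mathrm{Var}(\mathcal Tr\mid y).
$$

Average over $\nu_\pm\le\frac32\nu_0$ and apply Lemma A.1. ∎

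*Proof of Theorem 4.5.* (a) Let $(\mu',\nu')$ be feasible for population FlatNorm, with objective $J\le A\varepsilon$. Put $r=d\nu'/d\nu_0-1$. Then $|r|\le A$ and $Z_{\nu'}=z_0(1+\mathcal Tr)$. Also $z_0\ge C^{-2}$ and $K\,P\otimes Q\ge\pi_0/A$. Conditional expectation minimizes squared error, so

$$
AJ\ge\mathbb E_{\pi_0}\big(1+\mathcal Tr(x)-Z_{\mu'}(y)/z_0\big)^2\ge\mathcal E(r).
$$

After enlarging $A$, both $\pm r/A$ are admissible in the definition of $\omega$. Hence $|\int F\,d(\nu'-\nu_0)|\le A\,\omega(F,\varepsilon)$.

This applies to the hidden marginals by (7). It also applies to every minimizer, since the flat pair has objective zero. The triangle inequality proves (a).

(b) For admissible $r$, the two distributions of Lemma A.2 satisfy Assumption 4.1 and have excess loss at most $\varepsilon$. Their means of $F$ differ by $\int Fr\,d\nu_0$. A method receives the same input in both cases, so in one of them its expected error is at least half this difference. Take the supremum over $r$. ∎

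*Proof of Theorem 4.6.* For (a) and (b), let both spaces be $\{1,\dots,k\}$, split into halves $G_+$ and $G_-$. Each point is its own concept. Put

$$
K(x,y)=\delta+(1-\delta)k\,\mathbf 1\{x=y\}.
$$

The uniform marginals are flat, and the leakage is zero. Take $\Pi=\pi_0$.

(a) Let $k=2$, and let every pair be an anchor. Put $r=\pm t$ on $G_\pm$, where $t=\min\{1,\sqrt{\varepsilon/(2\delta)}\}$. Then $\mathcal Tr=(1-\delta)r$, so $\mathcal E(r)\le2\delta t^2\le\varepsilon$. The distributions of Lemma A.2 satisfy both assumptions. Their caption marginals are at distance $t/2$, and their image marginals are at distance $(1-\delta)t/2$. Both distances are at least the stated bound.

(b) Let $k=H$ and $t=\min\{1/2,k/(3B)\}$. The first distribution is $\pi_0$, for which the teacher is optimal. For the second, give each $x\in G_\pm$ mass $q_\pm=(1\pm t)/k$. If $x\in G_-$, set $y=x$. If $x\in G_+$, set $y=x$ with probability $w$, and otherwise draw $y$ uniformly from $G_+\setminus\{x\}$. This distribution is symmetric, and its marginals are at distance $t/2$ from uniform. It remains to choose $w$ so that the offset regret is zero.

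The loss is convex in the offsets. It is invariant under constant shifts, permutations within each half, and exchange of the modalities. It therefore suffices to make its derivative along the caption offset $\mathbf 1_{G_+}$ vanish. That derivative is proportional to the expected softmax mass sent from $G_-$ to $G_+$, minus the mass sent in the reverse direction.

Put $\psi(m)=1/(\delta B+(1-\delta)km)$, which is convex and decreasing, and let $N_\pm\sim\mathrm{Bin}(B-2,q_\pm)$. After cancelling the common factor $(B-1)\delta(1-t^2)/4$, the two masses agree exactly when

$$
w\,\mathbb E\psi(N_++1)+(1-w)\,\mathbb E\psi(N_+)=\mathbb E\psi(N_-+1).\tag{10}
$$

Couple $N_+=N_-+N'$ with $N'\ge0$ and

$$
\mathbb E[N'\mid N_-]\le B\,\frac{q_+-q_-}{1-q_-}\le1 .
$$

At $w=1$, monotonicity makes the left side of (10) at most the right side. At $w=0$, conditional Jensen makes it at least the right side. Some $w\in[0,1]$ therefore solves (10).

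(c) Let both spaces be $[-1,1]^d$ with identity embeddings. Let $\pi_0$ have density proportional to $e^{\langle x,y\rangle}$, and let $s$ be its log density with respect to the product of its marginals. This teacher has the required form, and the marginals are flat with densities bounded below.

Define $\chi(\cos\vartheta)=\operatorname{sign}\sin((\ell+1)\vartheta)$ for $0<\vartheta<\pi$. This function is orthogonal on $[-1,1]$ to every polynomial $p$ of degree below $\ell$. Indeed, $p(\cos\vartheta)\sin\vartheta$ is a sine polynomial of degree at most $\ell$, while the square wave has only frequencies divisible by $\ell+1$. Regarding $\chi$ as a function of $y_1$, Taylor's theorem gives

$$
|\mathcal T\chi(x)|=\frac{\left|\int_{-1}^1\chi(t)e^{x_1t}dt\right|}{\int_{-1}^1e^{x_1t}dt}\le\frac e{\ell!}.
$$

The mean $\bar\chi=\int\chi\,d\nu_0$ obeys the same bound. Put $r=(\chi-\bar\chi)/2$, so that $\mathcal E(r)\le(e/\ell!)^2$. Take the least $\ell$ for which this is at most $\varepsilon$. Then $\ell\asymp\log(1/\varepsilon)/\log\log(1/\varepsilon)$. By Lemma A.2, the distributions $\pi_\pm$ have excess loss at most $\varepsilon$. Their marginals are at least half those of $\pi_0$, which supplies the common patch.

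Let $F(y)$ be $\chi(y_1)$ times the distance from $y_1$ to the nearest point $\cos(j\pi/(\ell+1))$, $0\le j\le\ell+1$. Then $F$ is 1-Lipschitz and $|F|\le1$. These points divide $[-1,1]$ into $\ell+1$ intervals, so by Cauchy–Schwarz the distance has integral at least $1/(\ell+1)$. Consequently, for some $c_d>0$,

$$
W_1(\nu_+,\nu_-)\ge\int Fr\,d\nu_0\ge\frac{c_d}\ell-\frac e{\ell!},
$$

which is the claimed bound. ∎
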